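# Layered Autonomous Exploration without the Markov Property

Claude

*Autonomous unpublished manuscript*

## Abstract

In autonomous exploration (AX), an agent must find every state that is incrementally reachable in $L$ expected steps and learn a near-optimal policy for each. Existing guarantees require the agent to observe the state of a countable MDP, and Chen et al. (2023) asked for an extension to continuous states and function approximation. We give one for state aggregation, with no assumption on the aggregation. The environment is any controlled process with a reset, observed through an arbitrary map into countably many *cells*. We build layers of cells from Lyapunov certificates and show that they can be learned in
$$\tilde O\big(LS^3A/\epsilon^2+L^2S^4A^2/\eta^2\big)$$
steps. Here $\epsilon$ is the relative error of the policies, $A$ is the number of actions, and $S$ counts the cells incrementally controllable within radius $L(1+\eta)$. We prove that the first term is minimax optimal when $S\le\min\{L,1/\epsilon\}$, and that the second has the optimal dependence on $L$ and $\eta$. Both lower bounds hold in fixed environments whose memory is erased by every reset.

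| Observations | Result | Sample complexity |
|---|---|---|
| MDP states | LAE (Chen et al., 2023) | $\tilde O(LS\Gamma A/\epsilon^2+L^3S^3A)$ |
| MDP states | Lower bound (Cai et al., 2022) | $\Omega(LSA/\epsilon^2)$ |
| Arbitrary cells | Theorem 1 | $\tilde O(LS^3A/\epsilon^2+L^2S^4A^2/\eta^2)$ |
| Arbitrary cells | Theorem 2 (polynomial time) | $\tilde O(L^2S^2A/\epsilon^3+L^3S^3A^2/\eta^3)$ |
| Arbitrary cells | Theorem 3 | $\tilde\Omega(LS^2A\min\{S,L,1/\epsilon\}/\epsilon^2)$ |
| Arbitrary cells | Theorem 4 | $\tilde\Omega(L^2/\eta^2)$ |

*Table 1. In the first two rows $\eta=\epsilon$, and $\Gamma\le S$ is the branching factor.*

## 1 Introduction

Lim and Auer (2012) formalized how an agent can master the neighborhood of its starting point in a possibly infinite world. Tarbouriech et al. (2020), Cai et al. (2022) and Chen et al. (2023) then reduced the sample complexity of this task. All of these works assume Markov observations.

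Practical explorers such as Go-Explore (Ecoffet et al., 2019) instead group observations into cells. The sequence of cells is rarely Markov, because the effect of an action depends on how the agent entered the cell. A model fitted while pursuing one goal can then be wrong for another goal, or for another policy with the same goal.

This paper determines what can still be learned, and at what cost.

- We extend the expansion operator of Chen et al. (2023) to arbitrary cell maps. Its least fixed point is the usual AX target in an MDP, and it remains meaningful for continuous and partially observed systems (Section 2.1).
- We give an algorithm that discovers this set and learns policies with multiplicative guarantees. Its cost does not depend on the hidden state space or on the total number of cells (Section 3).
- We prove a matching lower bound of order $LS^3A/\epsilon^2$. It exceeds the MDP lower bound by two factors of $S$. One arises because experience cannot be shared among goals. The other arises because, for a single goal, the environment can make the agent relearn its actions about $S$ times (Section 4.1).
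- We show that deciding which cells lie within the radius requires a quadratic dependence on $L$. In MDPs the leading term is linear in $L$ (Section 4.2).

**Related Work.** Treating the position inside a cell as adversarial is classical in planning and verification (Moore and Atkeson, 1995; Givan et al., 2000; Kwiatkowska et al., 2006). Dong et al. (2019) analyze Q-learning when optimal values are nearly constant on cells.

The closest statistical results concern regret against an unobserved opponent over $K$ episodes of length $H$. Tian et al. (2021) obtain a $K^{2/3}$ rate. Appel and Kosoy (2025) obtain $\tilde O(H\sqrt{S^3AK})$ with a betting-based estimator, and Liu et al. (2026) obtain a $\sqrt K$ rate against a stronger benchmark. These works treat one task on a known finite state space. Their opponent may change between episodes, so hardness in their model does not imply hardness in ours.

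Our optimal algorithm adapts the balanced-point idea that Chen, Li and Yannakakis (2024) introduced for $\ell_\infty$ contractions. We obtain the point from transportation duality, as is done for tropical medians (Comăneci and Joswig, 2024).

## 2 Preliminaries

An environment consists of a measurable space $\mathcal Y$ of hidden states, a finite action set $\mathcal A$, a transition kernel, an initial law $\mu_0$, and a measurable map $\phi$ from $\mathcal Y$ onto a countable set $\mathcal S$ of cells. The learner observes only cells. We write $p_{y,a}$ for the law of the next cell when action $a$ is played in hidden state $y$.

**Assumption 1.** The law $\mu_0$ is supported on one cell $s_0$. An action RESET draws the next hidden state from $\mu_0$, whatever the current one is.

Nothing else is assumed. For example, $y$ may be the whole history since the last reset.

A policy may be randomized and may depend on past cells and actions. It is *restricted on* $\mathcal X\subseteq\mathcal S$ if it plays RESET outside $\mathcal X$. We denote by $V^\pi_g$ its expected time to hit cell $g$, starting from $\mu_0$.

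**Other notation.** We write $A=|\mathcal A|$ and $pU=\sum_s p(s)U(s)$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $L,S,A,1/\epsilon,1/\delta$.

### 2.1 A Layered Target for Arbitrary Cells

**Definition 1 (Certified distance).** A *certificate* for $(\mathcal X,g)$ is a pair of maps $\sigma:\mathcal S\to\mathcal A$ and $U:\mathcal S\to[0,\infty)$ such that $\sigma=\text{RESET}$ outside $\mathcal X$, $U(g)=0$, and
$$1+p_{y,\sigma(s)}U\le U(s)\qquad\text{for all }s\ne g,\ y\in\phi^{-1}(s).\tag{1}$$
The certified distance $D_{\mathcal X,g}$ is the infimum of $U(s_0)$ over certificates, or $\infty$ if there are none.

Summing (1) along a trajectory gives $V^\sigma_g\le U(s_0)$. Any certificate can be *normalized* by capping $U$ at $1+U(s_0)$ and playing RESET wherever the cap is active. Afterwards, $U=1+U(s_0)$ outside $\mathcal X\cup\{g\}$.

Define two monotone operators:
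$$\mathcal T_L(\mathcal X)=\{g:D_{\mathcal X,g}\le L\},\qquad \bar{\mathcal T}_L(\mathcal X)=\{g:V_g^\pi\le L\text{ for some }\pi\text{ restricted on }\mathcal X\}.$$
Iterating them from $\{s_0\}$ gives increasing layers. Their unions are the *certified* set $\mathcal S_L^\to$ and the *controllable* set $\bar{\mathcal S}_L^\to$, respectively.

In an MDP with $\phi$ the identity, the optimal restricted value function is a certificate. Both operators then equal that of Chen et al. (2023, Lemma 1), and both sets equal the set of Lim and Auer.

**Lemma 1.** Let $L\ge1$.

1. The sets $\mathcal S_L^\to\subseteq\bar{\mathcal S}_L^\to$ are finite. Each is a fixed point of its operator and is contained in every set that this operator maps into itself.
2. Let $\mathcal X\ni s_0$ be finite and $g\in\mathcal T_L(\mathcal X)\setminus\mathcal X$. Then some $(s,a)\in\mathcal X\times\mathcal A$ satisfies $p_{y,a}(g)\ge1/(2L)$ for all $y\in\phi^{-1}(s)$.

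*Proof.* If $V_g^\pi\le L$, then $\pi$ hits $g$ within $2L$ steps with probability at least $1/2$. The uniformly random policy therefore does so with probability at least $A^{-2L}/2$. It visits at most $2L+1$ cells in this time, so only finitely many such $g$ exist. For finite $\mathcal X$ there are finitely many maps $\sigma$, and hence $\mathcal T_L(\mathcal X)\subseteq\bar{\mathcal T}_L(\mathcal X)$. Part 1 now follows from monotonicity.

For part 2, take a certificate with $U(s_0)\le2L$, and let $s$ minimize $U$ on $\mathcal X$. Then $U\ge U(s)$ on $\mathcal S\setminus\{g\}$. So (1) gives $p_{y,\sigma(s)}(g)\,U(s)\ge1$, and $U(s)\le 2L$. ∎

**Definition 2 (AX with cells).** Given $L\ge1$ and $0<\epsilon\le\eta\le1$, the learner must output a set $\mathcal K$ and policies $\{\pi_g\}_{g\in\mathcal K}$ restricted on $\mathcal K$ such that

1. $\mathcal S_L^\to\subseteq\mathcal K\subseteq\bar{\mathcal S}^\to_{L(1+\eta)}$;
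2. $V_g^{\pi_g}\le L(1+\eta)$ for all $g\in\mathcal K$;
3. $V_g^{\pi_g}\le(1+\epsilon)D_{\mathcal S_L^\to,g}$ for all $g\in\mathcal S_L^\to$.

In an MDP, condition 3 is the $\mathrm{AX}^+$ objective of Chen et al. (2023). All hitting times are measured in the true environment.

**Remark 1 (Continuous states).** Let $Q$ and $V$ be bounded optimal values for reaching $g$, for a controller that sees $y$ and is restricted on $\mathcal X$. Suppose each $Q(\cdot,a)$ varies by at most $\xi<1$ within each cell of $\mathcal X$. Put $U(s)=\inf_{y\in\phi^{-1}(s)}V(y)$, and for $s\in\mathcal X$ let $\sigma(s)$ minimize $\inf_{y\in\phi^{-1}(s)}Q(y,\cdot)$. Then $1+p_{y,\sigma(s)}U\le U(s)+\xi$, so $(\sigma,U/(1-\xi))$ is a certificate. The certified distance is thus within a factor $1/(1-\xi)$ of the full-information optimum. The laws $p_{y,a}$ within a cell may still be mutually singular.

**Remark 2 (Why certificates are needed).** Consider a corridor of $\lfloor L\rfloor$ cells that ends at the goal only if the actions spell a hidden word. The goal belongs to $\bar{\mathcal S}_L^\to$, but seeing it once takes $\Omega((A-1)^{\lfloor L\rfloor})$ steps. This standard example (see Krishnamurthy et al., 2016) rules out $\bar{\mathcal S}_L^\to$ as a target.

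## 3 AX through Certified Layers

The algorithm relies on a procedure $\text{Test}(\mathcal X,g,\ell,\epsilon,\delta)$, where $\mathcal X\ni s_0$ is finite, $g\notin\mathcal X$ and $\ell\ge1$. It either *accepts* and returns a policy restricted on $\mathcal X$, or *rejects*. It *errs* if it returns a policy with $V_g^\pi>(1+\epsilon)\ell$, or if it rejects although $D_{\mathcal X,g}\le\ell$.

Algorithm 1 follows the division into discovery and consolidation used by LAE. Its $i$-th call to Probe or Test uses confidence $\delta_i=\delta/(2i^2)$.

> **Algorithm 1: Certified Layered Exploration**
>
> 1. Set $\mathcal K=\mathcal K'=\{s_0\}$ and $\mathcal U=\emptyset$. Let $\pi_{s_0}$ always reset.
> 2. *Discovery.* While $\mathcal K'\neq\emptyset$:
>    - Call Probe$(s,a)$ for every $(s,a)\in\mathcal K'\times\mathcal A$.
>    - Call $\text{Test}(\mathcal K,g,L,\eta,\delta_i)$ for every $g\in\mathcal U\setminus\mathcal K$.
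>    - Let $\mathcal K'$ be the accepted goals. Store their policies and add them to $\mathcal K$.
> 3. *Consolidation.* Let $\ell_j=\max\{1,L(1+\epsilon/3)^{-j}\}$, and let $J$ be the first index with $\ell_J=1$. For each $g\in\mathcal K\setminus\{s_0\}$, use $\text{Test}(\mathcal K\setminus\{g\},g,\ell_j,\epsilon/3,\delta_i)$ as follows.
>    - If $j=0$ is rejected, keep $\pi_g$.
>    - Otherwise, find by bisection an accepted $j$ such that $j=J$ or $j+1$ is rejected. Store its policy as $\pi_g$.
>
> *Probe$(s,a)$.* Repeat $\lceil4L\log(2L/\delta_i)\rceil$ times: reset and run $\pi_s$ for at most $4L$ steps. If $s$ is reached, play $a$ and add the next cell to $\mathcal U$.

We give two implementations of Test, called Balance and Greedy. In both theorems, $S=|\bar{\mathcal S}^\to_{L(1+\eta)}|$ is unknown to the algorithm.

**Theorem 1.** Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 with Balance satisfies Definition 2 and uses
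$$\tilde O\left(\frac{LS^3A}{\epsilon^2}+\frac{L^2S^4A^2}{\eta^2}\right)$$
steps. If a set of $S$ cells containing $\mathcal S_L^\to$ is given, consolidation alone achieves condition 3 within the first term.

**Theorem 2.** With Greedy, the same guarantee holds with $\tilde O(L^2S^2A/\epsilon^3+L^3S^3A^2/\eta^3)$ steps and polynomially many arithmetic operations.

### 3.1 Testing a Goal

Merge all cells outside $\mathcal X\cup\{g\}$ into one cell $\bot$, where only RESET is allowed. Put
$$\mathcal Z=\mathcal X\cup\{\bot\},\qquad n=|\mathcal X|+2,\qquad\alpha=1/\lceil16/\epsilon\rceil,\qquad b=(1+3\alpha)\ell.$$
A *plan* is a pair $\sigma:\mathcal Z\to\mathcal A$, $U:\mathcal Z\cup\{g\}\to[0,b+1]$ with $\sigma(\bot)=\text{RESET}$, $U(g)=0$ and $U(s_0)\le b$. Let $\Theta$ be the set of plans whose values are multiples of $\alpha$, so that $\log|\Theta|=\tilde O(n)$. Set
$$R=1+1024nA\log\frac{2|\Theta|}{\delta}+\frac{nA(b+2)}\alpha,\qquad H=\Big\lceil3b\log\frac3\alpha\Big\rceil,\qquad M=\frac H\alpha\log\frac{2R}\delta,\qquad C=128M.$$

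Both tests work in *rounds*. A round fixes a plan $(\hat\sigma,\hat U)$ and plays episodes. An episode resets, then follows $\hat\sigma$ until it hits $g$ or has taken $H$ steps. Each of these steps $s\to s'$ produces a *factor*
$$\frac{C+1+\hat U(s')}{C+\hat U(s)}.\tag{2}$$
Let $u_i\le H$ be the length of episode $i$, excluding its initial reset. The test accepts as soon as the completed episodes of the round satisfy
$$\sum_i\big((1+3\alpha)b-u_i\big)\ge M.\tag{3}$$
It then returns the following policy. Draw a geometric variable $Z\ge1$ with mean $1+(1+5\alpha)b$, follow $\hat\sigma$ for $(H-Z)_+$ steps, reset, and repeat. This timer comes from randomized ski rental (Karlin et al., 1994). It is needed because $\hat\sigma$ might get trapped with a probability too small to detect.

The tests differ in how they choose plans and end rounds. Balance uses the next lemma.

**Lemma 2 (Balanced plan).** For every distribution $\mu$ with full support on $\Theta$, there are a plan $(\hat\sigma,\hat U)$ and numbers $\kappa(\theta,s)\ge0$, for $\theta\in\Theta$ and $s\in\mathcal Z$, such that:

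1. $\sum_s\kappa(\theta,s)\le1$ for all $\theta$, and $\sum_\theta\mu(\theta)\kappa(\theta,s)=1/(nA)$ for all $s$.
2. If $\kappa(\theta,s)>0$, then $\sigma_\theta(s)=\hat\sigma(s)$ and $\hat U(s')-\hat U(s)\le U_\theta(s')-U_\theta(s)$ for all $s'\in\mathcal Z\cup\{g\}$.

> **Algorithm 2: Balance**
>
> Set $w\equiv1$ on $\Theta$. While $\sum_\theta w(\theta)\ge\delta/2$:
>
> 1. Apply Lemma 2 to $\mu\propto w$, and start a round with the resulting plan.
> 2. Let $E_s$ be the product of this round's factors over steps leaving $s$. End the round when some $|E_s-1|\ge1/2$.
> 3. Divide each $w(\theta)$ by $1+\frac1{16}\sum_s\kappa(\theta,s)(E_s-1)$.
>
> If the loop ends, reject.

> **Algorithm 3: Greedy**
>
> Set $Q(s,a)=0$ and $E_{s,a}=1$ for all allowed pairs. While $\min_aQ(s_0,a)\le b$:
>
> 1. Start a round with $\hat U(s)=\min_aQ(s,a)$ and $\hat\sigma(s)\in\arg\min_aQ(s,a)$.
> 2. Multiply $E_{s,a}$ by the factor of each step that plays $a$ in $s$.
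> 3. When some $E_{s,a}\ge2n/\delta$, add $\alpha$ to $Q(s,a)$, set $E_{s,a}=1$, and end the round.
>
> If the loop ends, reject.

Greedy is a stochastic counterpart of min-max real-time search (Koenig, 2001).

**Lemma 3.** Each test errs with probability at most $\delta$. Balance always stops within $\tilde O(\ell n^2A/\epsilon^2)$ steps, and Greedy within $\tilde O(\ell^2nA/\epsilon^3)$ steps.

### 3.2 Proof Sketch

Neither test estimates transition probabilities. The factors (2) telescope along a trajectory. Therefore, while a round does not accept, the logarithm of their product grows at rate $\tilde\Omega(\epsilon^2/\ell)$ per step, on every sample path.

This growth is evidence against inequality (1), but the environment decides at which cells the evidence appears. Lemma 2 makes that choice irrelevant, because evidence at any cell counts against the same fraction $1/(nA)$ of the candidate certificates. A true certificate keeps weight at least $\delta/2$ with high probability. Since $\log|\Theta|=\tilde O(n)$, the test stops after $\tilde O(n\cdot nA\cdot\ell/\epsilon^2)$ steps.

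Consolidation runs $\tilde O(S)$ tests. Discovery tests $\tilde O(LSA)$ candidates in each of at most $S$ iterations. Appendices A and B give the full proofs.

## 4 Lower Bounds

### 4.1 The Cost of Policy Consolidation

Algorithm 1 shares no data among goals, and pays $S^2$ for each of them. In the worst case, neither feature can be improved.

**Theorem 3.** There is an absolute constant $c_0$ such that the following holds whenever $A\ge3$ and $\min\{S,L,1/\epsilon\}\ge c_0\log^4(LSA/\epsilon)$. Consider environments with at most $S$ cells, all known to the learner and all in $\mathcal S_L^\to$. Suppose that on each of them, with probability at least $3/4$, an algorithm stops within $T$ steps and outputs policies with $V_g^{\pi_g}\le L(1+\epsilon)$ for all cells $g$. Then
$$T=\tilde\Omega\left(\frac{LS^2A}{\epsilon^2}\min\{S,L,1/\epsilon\}\right).$$

The hard environment makes the agent declare its goal and then take an exam specific to that goal. Each phase of the exam requires finding the best of about $SA$ arms. The next phase reuses the same cells with new means.

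A sorting network lets the environment block the cells that solved earlier phases while preserving a certificate. The environment cannot remember the learner's progress across resets, so it measures that progress afresh in every episode. Appendix C gives the construction. There, the certified distance of each exam goal equals its optimal hitting time, so the hardness does not come from a conservative benchmark.

**Corollary 1.** Under the conditions of Theorem 3, let $S\le L$ and $\epsilon\le\eta/\sqrt{LSA}$. Over environments with $|\bar{\mathcal S}^\to_{L(1+\eta)}|\le S$, the minimax sample complexity of Definition 2, at confidence $3/4$, is
$$\tilde\Theta(LS^3A/\epsilon^2).$$
For condition 3 on a known set of $S$ cells, the same rate holds whenever $S\le\min\{L,1/\epsilon\}$.

*Proof.* In the first case, the first term of Theorem 1 dominates and $\epsilon\le1/S$. In the second case, only that term is incurred. Theorem 3 matches it in both. ∎

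### 4.2 The Cost of Discovery

With $\eta=\epsilon$, the leading term of LAE is linear in $L$. This is impossible with arbitrary cells, which is why Definition 2 has two accuracies.

**Theorem 4.** Let $A\ge3$, let $L$ be large enough, and let $\eta\le c_1/\log^2L$ for a small absolute constant $c_1$. There is an environment with $|\bar{\mathcal S}^\to_{L(1+\eta)}|=O(\log L)$ that has the following property. Suppose an algorithm meets condition 1 with probability at least $3/4$ on every environment, and does so within $T$ steps on this one. Then $T=\Omega\big(L^2/(\eta^2\log^5L)\big)$.

## 5 Conclusion

The layered view of autonomous exploration extends to any resettable process observed through any countable set of cells. Policies for the certified cells can be learned at rate $LS^3A/\epsilon^2$, and this rate is optimal for large radii and small errors.

Three questions remain open. Balance takes time exponential in $S$, and we do not know whether its rate is attainable in polynomial time. The bounds do not match when $S\gg\min\{L,1/\epsilon\}$. Finally, the dependence of the discovery term on $S$ and $A$ is not shown to be tight.

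## A Analysis of the Tests

We use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$. Filtrations in this appendix include the hidden states.

### A.1 Properties of Plans and Rounds

**Lemma 4.** If $D_{\mathcal X,g}\le\ell$, then some $\theta^\star=(\sigma^\star,U^\star)\in\Theta$ satisfies (1).

*Proof.* Take a certificate with $U(s_0)\le(1+\alpha)\ell$. Let $U'$ be $(1+\alpha)U$ rounded down to multiples of $\alpha$. Then $U'(s_0)\le b$, and
$$1+p_{y,\sigma(s)}U'\le1+(1+\alpha)(U(s)-1)=(1+\alpha)U(s)-\alpha\le U'(s).$$
Now normalize. The values stay on the grid because $1/\alpha$ is an integer. ∎

*Proof of Lemma 2.* Among couplings $q$ of $\mu$ with the uniform law on $\mathcal Z\cup\{g\}$, choose one that minimizes $\sum q(\theta,s)U_\theta(s)$. Linear programming duality gives numbers $c(\theta)$ and $\hat U(s)$ such that
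$$c(\theta)+\hat U(s)\le U_\theta(s),\qquad\text{with equality if }q(\theta,s)>0.\tag{4}$$
Shift them so that $\hat U(g)=0$. Taking $s=g$ shows that $c\le0$, with equality for some $\theta$. For that $\theta$ we have $\hat U\le U_\theta$, so $\hat U\le b+1$ and $\hat U(s_0)\le b$. Every $s$ is coupled with some $\theta$, so $\hat U(s)=U_\theta(s)-c(\theta)\ge0$.

For $s\in\mathcal Z$, choose $\hat\sigma(s)$ so that $m_s=\sum_{\theta:\sigma_\theta(s)=\hat\sigma(s)}q(\theta,s)$ is at least $1/(nA)$. Set
$$\kappa(\theta,s)=\frac{q(\theta,s)\,\mathbf 1\{\sigma_\theta(s)=\hat\sigma(s)\}}{\mu(\theta)\,nA\,m_s}.$$
Part 1 follows from the marginals of $q$, and part 2 follows from (4). ∎

Let $\gamma=\alpha b/(C(H+1))$, so that $1/\gamma=\tilde O(\ell/\epsilon^2)$. Note that $M\ge2b$ and $b+2\le\alpha C$. In particular, every factor lies in $[3/4,4/3]$.

**Lemma 5 (Growth).** After any number $t$ of steps of a round, including its last step, the logarithm $\Lambda$ of the product of its factors satisfies $\Lambda\ge\gamma t-1/64$.

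*Proof.* Along a complete or partial episode $x_0=s_0,x_1,\dots,x_u$, the factors multiply to
$$\frac{C+\hat U(x_u)}{C+\hat U(s_0)}\prod_{i=1}^u\Big(1+\frac1{C+\hat U(x_i)}\Big)\ge\exp\Big(\frac u{(1+\alpha)C}-\frac bC\Big).$$
Suppose $m$ episodes were completed before step $t$. They did not satisfy (3), so their total length exceeds $m(1+3\alpha)b-M$. Hence $\Lambda\ge(m\alpha b-M-b)/C$. Since $t\le(m+1)(H+1)$, this is at least $\gamma t-(M+2b)/C\ge\gamma t-1/64$. ∎

**Lemma 6 (Acceptance).** Given the past, a round returns a policy with $V_g^\pi>(1+\epsilon)\ell$ with probability at most $\delta/(2R)$.

*Proof.* Let $\tau$ be the hitting time of $g$ under $\hat\sigma$, and let $u=\min\{\tau,H\}$. If the round were continued forever, its episode lengths would be independent copies of $u$, by Assumption 1.

First suppose $\mathbb Eu>(1+4\alpha)b$, and put $\lambda=\alpha/H$. Since $u^2\le Hu$,
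$$\mathbb Ee^{-\lambda u}\le\exp\big(-\lambda(1-\alpha/2)\mathbb Eu\big)\le e^{-\lambda(1+3\alpha)b}.$$
By Ville's inequality, (3) ever holds with probability at most $e^{-\lambda M}=\delta/(2R)$.

Now suppose $\mathbb Eu\le(1+4\alpha)b$. Put $v=(1+5\alpha)b$ and $h=(H-Z)_+$. Then
$$\{\tau>h\}=\{Z>H-u\},\qquad\min\{\tau,h\}=u-(Z-H+u)_++(Z-H)_+.$$
Memorylessness gives $\mathbb E(Z-H+u)_+=(v+1)\Pr(\tau>h)$. Also, $\mathbb E(Z-H)_+\le(v+1)e^{-H/(v+1)}\le\alpha b$, because $v+1\le3b$. Therefore
$$\mathbb E\min\{\tau,h\}+(v+1)\Pr(\tau>h)\le v.$$
The returned policy makes independent attempts, so
$$V_g^\pi=\frac{\mathbb E\min\{\tau,h\}+\Pr(\tau>h)}{\Pr(\tau\le h)}\le v\le(1+\epsilon)\ell.\qquad∎$$

### A.2 Proof of Lemma 3 for Balance

**Number of steps.** Throughout a round, $0<E_s\le2$. Lemma 5 then shows that a round lasts at most $n/\gamma$ steps.

Consider a round of length $t$ that ends without acceptance. Let $Y_\theta=\sum_s\kappa(\theta,s)(E_s-1)\in[-1,1]$. Lemma 2 and Cauchy–Schwarz give
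$$\sum_\theta\mu(\theta)Y_\theta=\frac1{nA}\sum_s(E_s-1),\qquad\sum_\theta\mu(\theta)Y_\theta^2\le\frac1{nA}\sum_s(E_s-1)^2.$$
We have $1/(1+x)\le1-x+2x^2$ for $x\ge-1/2$. So the update multiplies the total weight by at most
$$1-\frac1{16nA}\sum_s\Big((E_s-1)-\frac{(E_s-1)^2}8\Big).$$
Next, $x\ge\log(1+x)+x^2/4$ on $(-1,1]$, and some $|E_s-1|\ge1/2$. The last sum is therefore at least $\Lambda+1/32\ge\gamma t+1/64$.

The total weight starts at $|\Theta|$ and is at least $\delta/2$ when the last round begins. Hence the earlier rounds satisfy
$$\sum(\gamma t+1/64)\le16nA\log(2|\Theta|/\delta).$$
There are thus at most $R$ rounds and $\tilde O(n^2A/\gamma)$ steps.

**Correctness.** By Lemma 6, a wrong acceptance has probability at most $\delta/2$.

Suppose $D_{\mathcal X,g}\le\ell$, and take $\theta^\star$ from Lemma 4. If $\kappa(\theta^\star,s)>0$, then Lemma 2 and (1) give $1+p_{y,\hat\sigma(s)}\hat U\le\hat U(s)$ for every hidden state $y$ in $s$. So $E_s$ is a supermartingale within the round. By optional stopping, $Y_{\theta^\star}$ has nonpositive mean given the start of the round.

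For the analysis, apply the weight update after an accepting round as well. Then $1/w(\theta^\star)$ is a nonnegative supermartingale across rounds. Rejection requires it to exceed $2/\delta$, which has probability at most $\delta/2$. ∎

### A.3 Proof of Lemma 3 for Greedy

**Number of steps.** An entry is raised only at a step whose factor exceeds $1$. For RESET, this means $Q(s,\text{RESET})<1+\hat U(s_0)$. Both sides are multiples of $\alpha$, so $Q(s,\text{RESET})\le b+1$ at all times. Every round therefore uses a valid plan.

Only greedy entries are raised, so there are at most $nA(b+2)/\alpha$ raises and at most $R$ rounds. No $E_{s,a}$ ever exceeds $3n/\delta$. If the test takes $T$ steps, summing Lemma 5 over rounds gives
$$\gamma T-R/64\le(R+nA)\log(3n/\delta).$$
The same inequality holds with $R$ replaced by $R'=1+nA(b+2)/\alpha$, since $R'$ also bounds the numbers of rounds and raises. Thus $T=\tilde O(\ell^2nA/\epsilon^3)$.

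**Correctness.** Lemma 6 again handles acceptance. Suppose $D_{\mathcal X,g}\le\ell$, and consider the invariant that $Q(s,\sigma^\star(s))\le U^\star(s)$ for all $s$. While it holds, $\hat U\le U^\star$, and the test cannot reject.

The first violation must raise an entry with $Q(s,\sigma^\star(s))=U^\star(s)$. When that equality first held, $E_{s,\sigma^\star(s)}$ was $1$. From then until the first violation it is a supermartingale, because whenever the pair is played,
$$1+p_{y,\sigma^\star(s)}\hat U\le U^\star(s)=\hat U(s).$$
Ville's inequality and a union bound over $s$ bound the probability of a violation by $\delta/2$. ∎

## B Analysis of Algorithm 1

*Proof of Theorems 1 and 2.* Call $g$ *heavy* for $(s,a)$ if $p_{y,a}(g)\ge1/(2L)$ throughout cell $s$. A pair has at most $2L$ heavy cells. If $V_s^{\pi_s}\le2L$, each attempt of Probe sees a given heavy cell with probability at least $1/(4L)$. So Probe misses some heavy cell with probability at most $\delta_i$.

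Since $\sum_i\delta_i\le\delta$, with probability at least $1-\delta$ no test errs and no probe misses a heavy cell. We work on this event.

A goal accepted during discovery lies in $\bar{\mathcal T}_{L(1+\eta)}(\mathcal K)$. By induction, $\mathcal K\subseteq\bar{\mathcal S}^\to_{L(1+\eta)}$, so discovery has at most $S$ iterations. In the last one, Lemma 1 shows that any $g\in\mathcal T_L(\mathcal K)\setminus\mathcal K$ would belong to $\mathcal U$, and it would then be accepted. Hence $\mathcal T_L(\mathcal K)\subseteq\mathcal K$, which implies $\mathcal S_L^\to\subseteq\mathcal K$. This proves condition 1. Condition 2 holds for every accepted policy.

Let $g\in\mathcal S_L^\to\setminus\{s_0\}$ and $D=D_{\mathcal K\setminus\{g\},g}$. The action at $g$ plays no role in (1), so $1\le D\le D_{\mathcal S_L^\to,g}\le L$. Thus $j=0$ is accepted, and bisection ends at an index with $\ell_j\le(1+\epsilon/3)D$. The stored policy has value at most $(1+\epsilon/3)^2D\le(1+\epsilon)D$. This proves condition 3, using only $\mathcal K\supseteq\mathcal S_L^\to$.

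After $i$ calls, $|\mathcal U|=O(LSA\log(2L/\delta_i))$ and $i=O(SA+S|\mathcal U|+S\log(2L/\epsilon))$. So $\log(1/\delta_i)$ is logarithmic in the parameters. The probes use $\tilde O(L^2SA)$ steps. Discovery makes $\tilde O(LS^2A)$ tests at accuracy $\eta$, and consolidation makes $\tilde O(S)$ tests at accuracy $\epsilon/3$. Lemma 3 gives both bounds. Greedy only maintains two tables of size at most $nA$. ∎

## C Proof of Theorem 3

### C.1 The Environments

Let $\iota=\log(LSA/\epsilon)$. Take $N=2^k=\Theta(S/\iota^3)$, with a small enough constant. Define
$$r=\lceil\log_2(LSA/\epsilon^2)\rceil,\qquad d=\frac{k(k+1)}2,\qquad\lambda=k+1+r(d+2),\qquad\rho=\frac9{L-k-3},$$
$$\zeta=\frac1{16r},\qquad\Delta=400\lambda\epsilon,\qquad n_0=\Big\lfloor\frac1{8\rho\lambda}\Big\rfloor,\qquad m=\Big\lfloor\min\Big\{\frac N2,\frac{n_0}2,\frac\zeta\Delta-1\Big\}\Big\rfloor.$$
Here $\lambda=O(\iota^3)$. For $c_0$ large enough, we have $\rho\le1/4$, $\rho L\le10$, $m\ge1$, and $m=\Omega(\min\{S,L,1/\epsilon\}/\iota^4)$.

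The rules below describe actions other than RESET. At a binary choice, action $0$ takes the first branch and every other action takes the second.

**Goals and delivery.** There are $N$ goals and a dead end, all of which lead to $s_0$. Each goal $g$ has an antechamber, which moves to $g$ with probability $\rho$ and otherwise stays put. Deterministic paths of length $k$ lead to the antechambers from three kinds of entrances.

- The entrance $\mathsf{all}$ is the root of a complete binary tree whose leaves are the antechambers.
- The entrance $\mathsf{only}(g)$ starts a path to the antechamber of $g$.
- The entrance $\mathsf{not}(g)$ starts a path $v_k,\dots,v_1$ that leads to the dead end. Each $v_h$ also has a branch to the sibling of the height-$(h-1)$ ancestor of $g$'s antechamber. It thus serves exactly the goals other than $g$.

**Secrets.** For each goal $g$ and each $c\in\{1,\dots,r\}$, draw an independent uniform sequence of pairs
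$$\omega(g,j,c)=(i(g,j,c),a(g,j,c)),\qquad j=1,\dots,m,$$
with distinct indices in $\{1,\dots,N\}$ and actions other than RESET.

**The exam.** The environment keeps a hidden *phase* counter for each goal. Every visit to $s_0$ erases its memory and sets all counters to $1$.

The exam is a cycle, and one traversal of it is a *pass* of $\lambda$ steps. A pass starts with a binary tree of depth $k$, whose leaf *declares* a goal $\hat g$. Let $j$ be the phase of $\hat g$. For $c=1,\dots,r$, the agent then goes through the following stages.

1. It is sent to an entry cell $(c,j)$, and from there to output $j$ of the $c$-th copy of a sorting network.
2. It walks backward through the network. We use the bitonic network (Batcher, 1968), which sorts $N$ inputs increasingly with $d$ layers of $N/2$ disjoint comparators. Each wire at each height $0,\dots,d$ is a cell. At the minimum output of a comparator, the agent chooses one of the two inputs. At the maximum output, the environment chooses. This is the game of Karchmer and Wigderson (1990).
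3. At input $i$ of the network, it plays an action $a$. This *answer* is right if $(i,a)=\omega(\hat g,j,c)$.

To make its choices, the environment feeds the network zeros at $i(\hat g,1,c),\dots,i(\hat g,j-1,c)$ and ones elsewhere. It always picks the first input carrying a one. Output $j$ carries a one, and both inputs of a minimum equal to one carry ones. So the walk never ends at one of those $j-1$ indices.

If all $r$ answers are right, the pass is a *promotion*, and the phase of $\hat g$ becomes $\min\{j+1,m\}$. A goal *graduates* at a promotion in phase $m$.

**Interruptions.** Each step from an exam cell is independently interrupted with probability $\rho$. The next cell is then drawn from the table below, and the remaining probability goes to the dead end.

| Current cell | Destination upon interruption |
|---|---|
| Declaration leaf $\hat g$ | $\mathsf{only}(\hat g)$ with probability $1/4$ |
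| Entry $(c,j)$ | $\mathsf{all}$ with probability $1/4+j\Delta(1-\rho)^{d+1}$ |
| Network input | $\mathsf{all}$ with probability $1/4-e\Delta$, and $\mathsf{not}(\hat g)$ with probability $\zeta+e\Delta$ |
| Any other exam cell | $\mathsf{all}$ with probability $1/4$ |

Here $e=j$ for a right answer and $e=j+1$ for a wrong one.

**The start.** At $s_0$, action $0$ starts the exam with probability $\rho$. Any other action enters a *side tree* with probability $\rho'$. In both cases the agent otherwise stays at $s_0$.

The side tree is a deterministic binary tree of depth $k'=O(\log S)$. Its leaves, with repetitions, are all the cells above except $s_0$ and the goals. We set $\rho'=1/(L-k')$. After a side entry, and until the next visit to $s_0$, the environment is *idle*: every exam cell leads directly to $\mathsf{all}$. The side tree serves only to put every non-goal cell in $\mathcal S_L^\to$.

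The hidden state space consists of the reachable pairs of a cell and a memory. There are $O(rNk^2)\le S$ cells.

### C.2 Every Goal Is Certified

Fix a goal $g$. From an entrance that serves $g$, the expected travel time to $g$ is $W=k+1/\rho$. Put
$$U_0=L-1/\rho,\qquad\beta=\rho(L+1-W)=8+4\rho\in[8,9].$$

Consider any potential that equals $W$ at entrances serving $g$, and $L+1$ at the other entrances and at the dead end. Suppose an exam step goes from potential $U_0+\beta x$ to potential $U_0+\beta x'$ when it is not interrupted. Suppose an interruption serves $g$ with probability $1/4+z$. Direct substitution gives
$$1+\mathbb E[\text{next potential}]-\text{current potential}=\beta\big((1-\rho)x'-x-z\big).\tag{5}$$

**Lemma 7.** Every cell belongs to $\mathcal S_L^\to$.

*Proof.* The side tree certifies each non-goal cell, using only the cells on the path to it. It remains to certify $g$ using non-goal cells.

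Feed network $c$ the *rank* $j$ at input $i(g,j,c)$, and the rank $m+1$ at all other inputs. Define $(\sigma,U)$ as follows, with $U(g)=0$.

- At $s_0$, set $U=L$ and play action $0$.
- On delivery cells that lead to $g$, including its antechamber, let $U$ be the remaining travel time and move toward $g$.
- On the declaration path of $g$ and on entry cells, set $U=U_0$. Follow the declaration path of $g$.
- On a network cell of height $h$ carrying rank $x$, set $U=U_0+\beta\Delta(1-\rho)^hx$. Choose the smaller input at a minimum. Answer $a(g,j,c)$ at input $i(g,j,c)$, and answer arbitrarily at other inputs.
- Everywhere else, set $U=L+1$ and reset.

Outside the exam, (1) is immediate. In idle mode it follows from $1+W\le U_0$.

For the remaining cases we apply (5). The right side vanishes on the declaration path. It also vanishes at entries, because output $j$ carries rank $j$. It is nonpositive inside the network, because the rank cannot increase.

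At an input of rank $x$, we need $z\ge-x\Delta$. If $\hat g\ne g$, then $z=\zeta$. If $\hat g=g$ is in phase $j$, the environment's choices ensure $x\ge j$. Either $x=j$ and the answer is right, so $z=-j\Delta$, or $x\ge j+1$ and $z=-(j+1)\Delta$. ∎

### C.3 Good Policies Must Graduate

**Lemma 8.** Every policy has $V_g^\pi\ge L$. If $V_g^\pi\le L(1+\epsilon)$, then under $\pi$ the goal $g$ graduates within $20L$ steps with probability at least $2/3$.

*Proof.* Define a bounded potential $\Phi$ on hidden states.

- In a non-idle network cell of height $h$, set $\Phi=U_0+\beta\Delta(1-\rho)^hj$, where $j$ is the phase of the current pass.
- In other non-idle exam cells, set $\Phi=U_0$.
- In idle exam cells, set $\Phi=1/\rho$. At internal nodes of the side tree, let $\Phi$ be $1/\rho$ plus the remaining depth.
- Elsewhere, set $\Phi=U$.

Call the left side of (5), computed with $\Phi$, the *excess* of a step. If $V_g^\pi<\infty$, telescoping shows that $V_g^\pi-L$ is the expected total excess before hitting $g$.

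Outside the non-idle exam, every excess is nonnegative. An attempt at the side tree has excess $\rho'/\rho$. Together, these attempts contribute $1/\rho$ times the expected number of side entries. A RESET from the non-idle exam has excess at least $1+1/\rho-\beta m\Delta\ge1/\rho$.

The other exam steps are covered by (5). In a pass that declares $g$, each wrong answer has excess $\beta\Delta$, and all other steps have excess zero. In a pass that declares another goal, the declaration leaf has excess $\beta/4$, each answer has excess at least $-2\beta\zeta$, and all other steps have excess zero.

Since $\beta/4-2r\beta\zeta=\beta/8$, every complete or partial pass has nonnegative total excess. This proves the first claim. Moreover, every complete pass that does not promote $g$ has total excess at least $8\Delta$.

Consider the first departure from $s_0$. With probability at least $7/8$, none of the next $n_0\lambda$ interruption coins fires. On that event, either $g$ graduates before it is hit, or one of the following occurs:

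- a side entry;
- a RESET from the non-idle exam;
- at least $n_0-m\ge n_0/2$ complete passes that do not promote $g$.

Each is charged at least $\Delta/(4\rho\lambda)$ in the accounting above. So their union has probability at most $4\rho\lambda\epsilon L/\Delta\le1/10$. Finally, the hitting time exceeds $20L$ with probability at most $1/10$. The claim follows from $7/8-1/5>2/3$. ∎

### C.4 Every Phase Is Expensive

Let $n_1=\lfloor NA/(2\cdot10^6r^2\rho\Delta^2)\rfloor$. A *$(g,j)$-pass* is a pass that declares $g$ while its phase is $j$. Call $(g,j)$ *cheap* if one of the first $n_1$ such passes, over the whole interaction, is a promotion.

**Lemma 9.** For any learner that runs for a bounded number of steps, $(g,j)$ is cheap with probability at most $1/100$, averaged over the secrets.

*Proof.* Condition on the secrets of the other goals and on those of $g$ before phase $j$. The tuple $\omega=(\omega(g,j,c))_{c\le r}$ is then uniform on a product of $r$ sets. Each has size $Y=(N-j+1)(A-1)\ge\max\{2,NA/3\}$.

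Let $P_\omega$ be the law of the interaction when the counter of $g$ is not allowed to pass $j$. Stop this interaction at the end of the $n_1$-th $(g,j)$-pass. It agrees with the real interaction up to the first promotion in this phase, and it does not depend on the later secrets of $g$. Let $P_0$ be the same law with $e=j+1$ for every answer in $(g,j)$-passes. Then $P_0$ does not depend on $\omega$.

Let $F_\omega$ be the event that the answers of one of these passes equal $\omega$. The conditional probability that $(g,j)$ is cheap is $\mathbb E_\omega P_\omega(F_\omega)$. Under $P_0$,
$$\mathbb E_\omega P_0(F_\omega)\le n_1/Y^r\le1/200.$$

The two laws differ only at right answers. Bounding KL divergence by $\chi^2$ divergence, each right answer contributes at most
$$\rho\Delta^2\Big(\frac1{1/4-j\Delta}+\frac1{\zeta+j\Delta}\Big)\le24r\rho\Delta^2.$$
Under $P_0$, the expected number of right answers, averaged over $\omega$, is at most $rn_1/Y$. The chain rule gives
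$$\mathbb E_\omega\mathrm{KL}(P_0\|P_\omega)\le\frac{72r^2\rho\Delta^2n_1}{NA}\le5\cdot10^{-5}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/200$. ∎

*Proof of Theorem 3.* Run the algorithm for at most $T$ steps. Then, for each goal, reset and run its output policy for $\lfloor20L\rfloor$ steps. This takes at most $T+21LN$ steps in total.

By Lemma 7, the algorithm succeeds with probability at least $3/4$. Given success, Lemma 8 and Markov's inequality show that at least $N/3$ goals graduate with probability at least $1/2$. By Lemma 9, the probability that more than $Nm/10$ pairs are cheap is at most $1/10$.

Since $3/8>1/10$, some outcome has at least $Nm/3-Nm/10\ge Nm/5$ pairs that are promoted but not cheap. Each such pair uses at least $n_1+1$ passes. Hence
$$T+21LN\ge\frac{Nm(n_1+1)}5=\Omega\Big(\frac{LN^2Am}{\iota^8\epsilon^2}\Big).$$
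For $c_0$ large enough, the middle expression is at least $42LN$. Substituting the values of $N$ and $m$ completes the proof. ∎

## D Proof of Theorem 4

Let $k$ be the largest integer with $k2^{k+1}\le L$; for large $L$ we have $k\ge2$. Put
$$\bar n=\sum_{i=0}^k(1-1/k)^i,\qquad q=\frac{\bar n+1}{\bar n(L+1)}\le\frac2L,\qquad\Delta=4(k+2)^2\eta\le1.$$
The cells are a chain $x_0=s_0,\dots,x_k$, a dead end, and goals $g\in\{0,1\}^k$. The goals and the dead end lead to $s_0$.

At $x_{i-1}$, for $1\le i\le k$, an action other than RESET spells a bit: $0$ for action $0$, and $1$ otherwise. It moves to $x_i$ with probability $1-1/k$. It moves to each goal whose $i$-th bit matches with probability $q$.

At $x_k$, the environment remembers the word $\hat g$ just spelled. An action other than RESET moves to each goal $g\ne\hat g$ with probability $q$, and to $\hat g$ with probability $q(1-\Delta)$. All remaining probability goes to the dead end. These rules are valid because $2^kq\le1/k$.

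Call this environment $\mathcal E_0$. The environment $\mathcal E_g$ differs only in using $q$ in place of $q(1-\Delta)$ when $\hat g=g$.

**In $\mathcal E_g$, the goal $g$ is certified.** An excursion from $s_0$ reaches any given chain cell with probability at least $1/4$. So each chain cell is certified, using its predecessors, within $4(k+1)\le L$ steps.

Now consider the policy that spells $g$. Its hitting time of $g$ depends on the hidden state only through the cell, so it gives a certificate. An excursion has expected length $\bar n+1$, counting the return step, and succeeds with probability $q\bar n$. Wald's identity gives the value $(\bar n+1)/(q\bar n)-1=L$. Thus $g\in\mathcal S_L^\to$.

**In $\mathcal E_0$, no goal is within $L(1+\eta)$.** Fix a goal $g$, a policy, and the history before an excursion. Write $\bar n-u$ for the expected number of non-RESET actions taken in the chain during the excursion. Write $q(\bar n-u-v)$ for the probability of hitting $g$. Then $u,v\ge0$, since $u$ counts the steps lost to RESET and $qv$ is the total shortfall of the per-step hitting probabilities below $q$.

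With probability at least $1/4$, all $k$ continuation coins succeed. In that case the policy either resets, spells a wrong bit, or loses $q\Delta$ at $x_k$. So $u+v\ge\Delta/4$. The ratio of success probability to expected length is therefore
$$q\Big(1-\frac{1+v}{\bar n+1-u}\Big)\le q\Big(\frac{\bar n}{\bar n+1}-\frac{u+v}{(\bar n+1)^2}\Big)\le\frac{1-\eta}{L+1}.$$
Summing over excursions up to the first success gives $V_g^\pi+1\ge(L+1)/(1-\eta)$. Hence $V_g^\pi>L(1+\eta)$, and $|\bar{\mathcal S}^\to_{L(1+\eta)}|\le k+2$.

**Distinguishing the two.** Run the algorithm on $\mathcal E_0$ for at most $T$ steps. For some word $g$, the expected number of steps taken from $x_k$ with $\hat g=g$ is at most $T/2^k$. Each such step contributes at most $(q\Delta)^2(1/q+2)\le2q\Delta^2$ to the KL divergence between the interactions with $\mathcal E_0$ and $\mathcal E_g$.

Consider the event that the algorithm stops by time $T$ with $g\notin\mathcal K$. It has probability at least $3/4$ in $\mathcal E_0$ and at most $1/4$ in $\mathcal E_g$. By Pinsker's inequality, the divergence is at least $1/2$. Therefore
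$$T\ge\frac{2^k}{4q\Delta^2}=\Omega\Big(\frac{L^2}{\eta^2\log^5L}\Big).\qquad∎$$
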